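\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ord}{\trianglelefteq}
\newcommand{\widen}{\mathbin{\triangledown}}

\begin{document}

\title{Beyond Difference-Bound Matrices:\\ Exact Subcubic Closure for Real Constraints\\ with Fixed Geometric Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Min\'e's abstract domain handles invariants $(x-y\leq c)$ on $n$ variables with an exact normal form, $\Oh(n^2)$ memory per element and $\Oh(n^3)$ time per operation. We extend this result, for real or rational variables, to all invariants $(\pm x\pm\lambda y\leq c)$ and $(\pm x\leq c)$, where $\lambda$ ranges over a fixed finite set of powers of a rational number. These domains contain the octagons and can approximate every convex two-variable invariant on a bounded set to any prescribed accuracy. The exact methods previously available for them have at least quartic cost bounds.

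We compute the normal form deterministically in $\Ot(n^3)$ arithmetic operations by an elementary algorithm, and in $\Oh(n^{3-\delta})$ operations, for some $\delta>0$, by a reduction to the recent subcubic min-plus products. Elements still take $\Oh(n^2)$ memory. A randomized variant handles all invariants $(ax+by\leq c)$ with integers $|a|,|b|\leq 4$ in $\Ot(n^3)$ expected operations. It is always sound, and exact with high probability.
\end{abstract}

\section{Introduction}

A static analyzer based on abstract interpretation \cite{CC} can only discover the invariants that its abstract domain is able to express. Richer invariants usually cost more, so it matters how much can be expressed within a given budget. Min\'e \cite{Mine} showed that quadratic memory and cubic time suffice for the constraints $(x-y\leq c)$ and $(\pm x\leq c)$, stored in a Difference-Bound Matrix (DBM). His construction rests on the \emph{closure}, which replaces every bound by the tightest one implied by the system. The closure decides inclusion, gives the best approximation of a union, and makes his widening at least as precise as that of intervals.

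In this paper we show that the same budget covers a much larger family of constraints, in which the two variables may have different coefficients. Throughout, $n$ is the number of variables, time is counted in arithmetic operations, and $\Ot$ hides powers of $\log n$.

\subsubsection{Previous and Related Work.}
The octagon domain \cite{Oct,BHZ} extends DBMs to $(\pm x\pm y\leq c)$ and retains an exact cubic closure. Both closures are shortest-path computations. They have therefore become truly subcubic with the work of Alman and Vassilevska Williams \cite{AV}; Essayag and Zabokritskiy \cite{EZ} give a deterministic algorithm for real weights.

Three lines of work allow other coefficients. The template domains of Sankaranarayanan, Sipma and Manna \cite{SSM} solve one linear program per bound. In our setting this means $\Theta(n^2)$ programs with $\Theta(n^2)$ constraints each. The TVPI domain of Simon, King and Howe \cite{TVPI} keeps derived two-variable inequalities of every slope. Even if the input coefficients are $1$ and $2$, derivations can produce $\Theta(n)$ slopes, and the resulting cost bound is again at least quartic. Closest to us are the \emph{logahedra} of Howe and King \cite{Log}, whose coefficients are powers of two. The idea of restricting slopes to a geometric progression is theirs. Their completion, cubic for bounded exponents, combines inequalities that share a variable. We show in Theorem~\ref{localthm} that local reasoning of this kind cannot reach the normal form if it retains only bounded exponents.

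Deciding whether $e$ two-variable inequalities have a solution is a classical problem, which Shostak \cite{Shostak} expressed in terms of paths and cycles. It takes $\Oh(en^2\log e)$ operations with the deterministic algorithm of Hochbaum and Naor \cite{HN}, and $\Ot(n^3+en)$ expected operations with the randomized one of Cohen and Megiddo \cite{CM}; see also Karczmarz \cite{Kar}. Here $e=\Theta(n^2)$, and the closure requires $\Theta(n^2)$ optimal values in addition to this test.

We borrow several tools. The doubling of variables comes from \cite{HMNT,Oct}. Hitting long paths with few nodes goes back to Ullman and Yannakakis \cite{UY}, and sampling is used for two-variable systems in \cite{CM,Kar}. Our tables follow the layout of Zwick's bridging sets \cite{Zwick} and of Yuster and Zwick's distance oracle \cite{YZ}. Building each hitting set from the previous one follows Karczmarz and Sankowski \cite{KS}. Queries use Megiddo's parametric search \cite{Meg}.

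\subsubsection{Our Contribution.}
Our main result, Theorem~\ref{mainthm}, is an exact closure algorithm over $\mathbb{Q}$ or $\mathbb{R}$. It is deterministic and subcubic when the slopes are a fixed set of powers of one number. It is randomized and nearly cubic when they are generated by two numbers. The underlying observation is that derivations of length $h$ have only $\Oh(h)$ or $\Oh(h^2)$ slopes, and can be routed through $\Ot(n/h)$ variables. The saving in variables compensates for the growth in slopes.

Section 2 defines the representation. Section 3 discusses the normal form and states the main theorem, which Section 4 proves. Sections 5 and 6 derive the operators and the lattices. Section 7 quantifies the gain in expressiveness, and Section 8 lists what remains open.

\section{Slope-Bound Matrices}

The variables $v_1,\ldots,v_n$ take their values in $\I$, which is $\mathbb{Q}$ or $\mathbb{R}$. Linear programs with rational data have the same value over both fields, so we may reason over $\mathbb{R}$. Each of $+,-,\times,/$ and $\leq$ has unit cost, and a number occupies one memory cell.

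\subsubsection{Slopes and Rank.}
We fix a finite set $\Lambda$ of positive rationals, the \emph{slopes}, which contains $1$ and is closed under inversion. Hidden constants may depend on $\Lambda$. The multiplicative group generated by $\Lambda$ is isomorphic to some $\mathbb{Z}^r$, and we call $r$ the \emph{rank} of $\Lambda$. For example:
\begin{itemize}
\item $\{1\}$ has rank $0$ and gives the octagons;
\item $\{q^k\mid -K\leq k\leq K\}$ has rank $1$ for any rational $q>1$ and any $K\geq1$;
\item $\{a/b\mid a,b\in\{1,2,3,4\}\}$ has rank $2$.
\end{itemize}
Let $\Gamma_h$ be the set of products of at most $h$ slopes. Their coordinates in $\mathbb{Z}^r$ are $\Oh(h)$, so
\begin{equation}\label{growth}
|\Gamma_h|=\Oh(h^r)\enspace.
\end{equation}

\subsubsection{Matrices and Domains.}
We use $N=2n$ \emph{nodes}, one for each signed variable $\pm v_i$. The value of node $u$ is written $x_u$, and $\bar u$ is the node of opposite sign. The set $\Phi$ of \emph{forms} consists of all $x_u$, and of all $x_w-\lambda x_u$ where $\lambda\in\Lambda$ and $u,w$ belong to different variables.

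A \emph{Slope-Bound Matrix (SBM)} $\vec m$ assigns a bound $\vec m_\varphi\in\I\cup\{+\infty\}$ to each form. It takes $\Oh(n^2)$ memory. Its \emph{domain} is
$$\D(\vec m)=\{v\in\I^n\mid\forall\varphi\in\Phi,\ \varphi(v)\leq\vec m_\varphi\}\enspace.$$
We write $\ord$ for the entrywise order. Intervals, DBMs and octagons correspond to subsets of $\Phi$.

\subsubsection{Gain Graphs.}
Each finite bound $x_w-\lambda x_u\leq c$ gives an edge from $u$ to $w$, labeled by the map $t\mapsto\lambda t+c$. It also gives a \emph{mirror} edge from $\bar w$ to $\bar u$, labeled $t\mapsto(t+c)/\lambda$, which expresses the same constraint. Among parallel edges of equal slope we keep one with the least constant.

Composing the labels along a walk $\pi$ gives a map $\pi(t)=\gamma t+c$. We call $\gamma$ the \emph{gain} of $\pi$, $c$ its \emph{cost}, and the number of its edges its \emph{length}. The empty walk gives the identity. A walk is \emph{simple} if no node is repeated, except that the last may equal the first. A simple walk of length $\ell$ visits at least $\ell$ distinct nodes, so $\ell\leq N$.

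\section{Normal Form and Tests}

\subsubsection{Closure.}
For a non-empty $X\subseteq\mathbb{R}^n$, put $\alpha(X)_\varphi=\sup_X\varphi$. When $\D(\vec m)\neq\emptyset$, the \emph{closure} of $\vec m$ is $\vec m^*=\alpha(\D(\vec m))$, and $\vec m$ is \emph{closed} if $\vec m=\vec m^*$. Theorems 2--4 of \cite{Mine} have the following counterpart.

\begin{theorem}\label{normalthm}
Let $\vec m$ and $\vec n$ have non-empty domains.
\begin{enumerate}
\item $\D(\vec m)\subseteq\D(\vec n)$ if and only if $\vec m^*\ord\vec n$.
\item $\vec m^*$ is the least SBM with domain $\D(\vec m)$. Hence $\D(\vec m)=\D(\vec n)$ if and only if $\vec m^*=\vec n^*$.
\item Every finite bound of $\vec m^*$ is attained in $\D(\vec m)$. In particular, the unary bounds give the exact range of each variable.
\end{enumerate}
\end{theorem}
\begin{proof}
By definition,
\begin{equation}\label{galois}
X\subseteq\D(\vec n)\iff\alpha(X)\ord\vec n\enspace.
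\end{equation}
This gives the first item. Taking $\vec n=\vec m$ and $\vec n=\vec m^*$ shows that $\D(\vec m^*)=\D(\vec m)$, and the second follows. The third holds because a bounded linear program attains its value.\qed
\end{proof}

\subsubsection{Failure of Local Reasoning.}
A DBM is closed as soon as its restrictions to any three nodes are closed, which is why the Floyd--Warshall algorithm applies. With other slopes, even restrictions to $n-1$ variables do not suffice.

\begin{theorem}\label{localthm}
If $\Lambda\neq\{1\}$ and $n\geq4$, there is an SBM with non-empty domain that is not closed, although its unary bounds are exact and its restriction to every proper subset of the variables is closed.
\end{theorem}
\begin{proof}
Let $\mu=\max\Lambda>1$. Arrange the variables in two internally disjoint directed paths from $v_1$ to $v_n$, of lengths $k,l\geq2$. For each step from $v_i$ to $v_j$, impose $v_j\leq\mu v_i$ on the first path and $v_j\leq v_i/\mu$ on the second. Record the mirrors too, and set all other bounds to $+\infty$.

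For any value $t$ of $v_1$ there is a solution in which every variable is a positive multiple of $t$. The solutions form a cone, so every variable is unbounded in both directions. A convex combination of $v_n\leq\mu^kv_1$ and $v_n\leq\mu^{-l}v_1$ gives $v_n-v_1\leq0$, so the SBM is not closed.

On a proper subset of the variables, the remaining steps form a forest. By Farkas' lemma, a bounded form is a positive combination of some of these constraints. Each leaf of the subforest used has a non-zero coefficient in the form, so this subforest is a single path. Its inner variables must cancel, so it is directed and lies within one of the two paths. Its gain is then $\mu^{\pm\ell}$, where $\ell$ is its length, and this belongs to $\Lambda$ only if $\ell=1$. Thus only the recorded forms are bounded, and their bound $0$ is attained at the origin.\qed
\end{proof}

\subsubsection{Cost of the Closure.}
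The \emph{min-plus product} of two square matrices $A$ and $B$ has entries $\min_k(A_{ik}+B_{kj})$. We use the following result of \cite{EZ}: for some $\varepsilon>0$, the min-plus product of two real $n\times n$ matrices can be computed deterministically in $\Oh(n^{3-\varepsilon})$ operations. Only the second item below depends on it.

\begin{theorem}\label{mainthm}
Fix $\Lambda$, of rank $r$. Given an SBM $\vec m$ over $\mathbb{Q}$ or $\mathbb{R}$, and $\Oh(n^2)$ rational linear objectives with at most two variables each, we can decide whether $\D(\vec m)$ is empty and, if it is not, compute the supremum of every objective on it. In particular we can compute $\vec m^*$. The cost is as follows.
\begin{enumerate}
\item If $r\leq1$: $\Ot(n^3)$ operations and $\Ot(n^2)$ working memory, deterministically.
\item If $r\leq1$: $\Ot(n^{3-\varepsilon/6})$ operations, deterministically, for any $\varepsilon\in(0,1]$ as above.
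\item If $r=2$: $\Ot(n^3)$ expected operations. The emptiness test is always correct and the values returned are always upper bounds. For any fixed $\kappa$, they are all exact with probability at least $1-n^{-\kappa}$.
\end{enumerate}
\end{theorem}

\section{Computing the Closure}

This section proves Theorem~\ref{mainthm}. We first build, for each pair of nodes, an implicit concave function that accounts for all the relevant walks between them. We then show that each supremum is the solution of a one-dimensional problem on such a function.

\subsubsection{Rigid Triples.}
A walk from $u$ to $w$ with gain $\gamma$ is said to have \emph{triple} $(u,w,\gamma)$. We compare walks with the same triple first by cost and then by length. A least one, if it exists, is \emph{optimal}. A triple is \emph{rigid} if it has an optimal walk and all its optimal walks are simple. The cost and length of a rigid triple are those of its optimal walks.

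\begin{lemma}\label{sublemma}
Let $\pi$ be an optimal walk of a rigid triple. Every subwalk of $\pi$ is optimal and has a rigid triple. Replacing it by any optimal walk with the same triple leaves $\pi$ optimal.
\end{lemma}
\begin{proof}
Replace a subwalk by another walk with the same triple. The gain of $\pi$ is unchanged. Its cost changes by a positive multiple of the difference in cost, and its length by the difference in length. So no replacement can be strictly better. An equally good one yields an optimal, hence simple, walk and must itself be simple.\qed
\end{proof}

\subsubsection{Hubs.}
A set of nodes is a \emph{$g$-hub set} if every rigid triple of length $g$ has an optimal walk that meets it. Any superset of a $g$-hub set is also one. We fix an integer $g\geq1$, to be chosen later, and put
$$g_j=3^{\lfloor j/2\rfloor}g,\qquad
h_j=\begin{cases}3g_j&\text{if $j$ is even},\\ 5g_j&\text{if $j$ is odd}.\end{cases}$$
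Then $h_{j+1}=2h_j-g_j$. Let $J=\Oh(\log N)$ be the first index with $h_J\geq N$.

\begin{lemma}\label{splitlemma}
Let $H$ be a $g_j$-hub set. Every rigid triple of length $\ell\in(h_j,h_{j+1}]$ has an optimal walk that splits at a node of $H$ into two walks of length at most $h_j$. Both are optimal walks of rigid triples.
\end{lemma}
\begin{proof}
Take an optimal walk, and consider its subwalk between positions $\ell-h_j$ and $\ell-h_j+g_j\leq h_j$. By Lemma~\ref{sublemma} we may replace it by an optimal walk of the same length that meets $H$. We split at a node of $H$ on this subwalk, whose position lies in $[\ell-h_j,h_j]$, and apply Lemma~\ref{sublemma} to the two parts.\qed
\end{proof}

\subsubsection{Short Walks.}
The \emph{base table} $W^0$ stores, for each triple, a least walk among those of length at most $h_0$, if there is one.

\begin{lemma}\label{baselemma}
If $g=1$, then $W^0$ can be computed in $\Oh(N^3)$ operations and $\Oh(N^2)$ memory. If $r\leq1$ and $g=\lceil N^{\varepsilon/6}\rceil$, it can be computed in $\Oh(N^{3-\varepsilon/6})$ operations.
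\end{lemma}
\begin{proof}
Let $d_k(u,w,\gamma)$ be the least cost of a walk of length at most $k$ with this triple, and let $e(s,w,\lambda)$ be the constant of the edge of slope $\lambda$ from $s$ to $w$. Missing values are $+\infty$. Then
$$d_{k+1}(u,w,\gamma)=\min\Bigl(d_k(u,w,\gamma),\ \min_{\lambda\in\Lambda}\min_s\bigl(\lambda\,d_k(u,s,\gamma/\lambda)+e(s,w,\lambda)\bigr)\Bigr)\enspace.$$
We change the stored walk only when the cost strictly decreases, so it is a shortest one among the cheapest. The recurrence needs one min-plus product, with minimizing indices, for each $(k,\gamma,\lambda)$. If $g=1$ there are $\Oh(1)$ products, which we compute naively.

If $r\leq1$ there are $\Oh(g^2)$ products. Infinite entries can be replaced by a sufficiently large number. To obtain minimizing indices, we cut the matrices into blocks of side $\lceil\sqrt N\rceil$ and compute the $\Oh(N^{3/2})$ block products by the fast algorithm. For each entry we then scan a block that attains the minimum. This costs $\Oh(N^{3-\varepsilon/2}+N^{5/2})$ per product. Writing out the walks costs $\Oh(N^2g^3)$ overall, and the total is $\Oh(N^{3-\varepsilon/6})$.\qed
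\end{proof}

\subsubsection{Finding the Hubs.}
We use a standard fact. Given polynomially many sets of at least $k$ nodes each, the greedy algorithm finds $\Oh((N/k)\log N)$ nodes that meet them all, in time nearly linear in $N$ and the total size of the sets. Indeed, some node always meets a fraction $k/N$ of the remaining sets.

\begin{lemma}\label{hublemma}
We can find sets $H_0\supseteq\cdots\supseteq H_{J-1}$, with $|H_j|=\Oh((N/h_j)\log N)$, such that each $H_j$ is a $g_j$-hub set:
\begin{enumerate}
\item with probability at least $1-n^{-\kappa}$, by sampling, for any rank;
\item deterministically if $r\leq1$, given $W^0$, in $\Ot(N^3/g+N^2g^2)$ operations and $\Ot(N^2g^2)$ memory.
\end{enumerate}
\end{lemma}
\begin{proof}
Nesting can be imposed at the end by replacing $H_j$ with $\bigcup_{i\geq j}H_i$. This preserves the size bound because $h_j$ grows geometrically.

For the first item, there are at most $N^2|\Gamma_N|$ rigid triples. Fix one optimal walk for each. If its length is $g_j$, it visits at least $g_j$ nodes, so $\lceil C(N/g_j)\ln N\rceil$ random nodes miss it with probability at most $N^{-C}$. A union bound concludes, for a large constant $C$.

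For the second item, let $H_0=H_1$ be a greedy hitting set for the simple walks of length $g$ in $W^0$. These include an optimal walk of each rigid triple of length $g$, and their total size is $\Oh(N^2g^2)$.

Suppose that $j$ is even and $H_0,\ldots,H_j$ are known. We build $H_{j+2}=H_{j+3}$. For $i\leq j$ put $K_i=H_i\cup\cdots\cup H_j$, which has $\Ot(N/h_i)$ nodes. For $i=0,\ldots,j-1$ we compute a table $W^{i+1}$ of walks with both ends in $K_{i+1}$. For each triple it keeps a least walk among the following:
\begin{itemize}
\item the entry of $W^i$;
\item the concatenations, of length at most $h_{i+1}$, of two entries of $W^i$ at a node of $K_i$.
\end{itemize}
By Lemmas \ref{sublemma} and \ref{splitlemma} and induction, $W^i$ holds an optimal walk for each rigid triple of length at most $h_i$ with ends in $K_i$. Concatenations are compared using only their gains, costs and lengths, so step $i$ takes
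$$\Oh\bigl(|K_i|^3\,|\Gamma_{h_i}|^2\bigr)=\Ot(N^3/h_i)$$
operations. Writing out the winners takes $\Oh(|K_i|^2h_i^2)=\Ot(N^2)$ time and memory.

Let $H_{j+2}$ be a greedy hitting set for the simple walks of length at least $g_j$ in $W^j$ with both ends in $H_j$. It has the required size. To see that it is a $3g_j$-hub set, take an optimal walk of a rigid triple of length $3g_j$. Replace its first and last thirds by optimal walks that meet $H_j$, at nodes $s$ and $s'$. The subwalk from $s$ to $s'$ has a rigid triple, whose length is between $g_j$ and $3g_j=h_j$. So the corresponding entry of $W^j$ is optimal and simple, and it meets $H_{j+2}$. Substituting this entry gives the required walk.\qed
\end{proof}

\subsubsection{Profiles.}
The tables $W^i$ try all pairs of gains, which we can afford only because both ends are hubs. For tables with an arbitrary end we use concavity instead.

A \emph{profile of order $h$} is a vector $f$ indexed by $\Gamma_h$, with entries in $\I\cup\{+\infty\}$. It defines the function
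$$f(t)=\min_{\gamma\in\Gamma_h}(\gamma t+f_\gamma)\enspace,$$
which is either identically $+\infty$, or concave, strictly increasing and piecewise affine. We store its sorted list of pieces along with it. A profile can be raised to a larger order by padding with $+\infty$. We call a function $f$ \emph{valid} for $(u,w)$ if $x_w\leq f(x_u)$ for every $x\in\mathbb{R}^N$ that satisfies all the edges.

For profiles $f,f'$ of order $h_j$, define a profile of order $h_{j+1}$ by
$$(f\otimes f')_\gamma=\sup_t\bigl(f'(f(t))-\gamma t\bigr)\enspace.$$
If $f$ is valid for $(u,s)$ and $f'$ for $(s,w)$, then $f'\circ f$ and $f\otimes f'$ are valid for $(u,w)$. Moreover,
\begin{equation}\label{compose}
f'(f(t))\leq\gamma\gamma't+\gamma'f_\gamma+f'_{\gamma'}\enspace,
\end{equation}
so $(f\otimes f')_{\gamma\gamma'}\leq\gamma'f_\gamma+f'_{\gamma'}$ whenever $\gamma\gamma'\in\Gamma_{h_{j+1}}$.

If finite, $f'\circ f$ is concave. Since $f$ is strictly increasing, each breakpoint of $f'$ has one preimage, so $f'\circ f$ has at most $2|\Gamma_{h_j}|$ pieces. Each supremum is found by binary search among their slopes. Hence $f\otimes f'$ costs only $\Ot(|\Gamma_{h_{j+1}}|)$ operations.

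Let $T^0_{uw}$ be the profile of the costs in $W^0$, for all $u,w$. For $j+1<J$, and for pairs with \emph{at least one} end in $H_{j+1}$, define entrywise
$$T^{j+1}_{uw}=\min\Bigl(T^j_{uw},\ \min_{s\in H_j}T^j_{us}\otimes T^j_{sw}\Bigr)\enspace.$$
By (\ref{growth}), this level takes
\begin{equation}\label{levelcost}
\Ot\bigl(N\,|H_{j+1}|\,|H_j|\,|\Gamma_{h_{j+1}}|\bigr)=\Ot(N^3h_j^{\,r-2})
\end{equation}
operations and $\Ot(N^2h_j^{\,r-1})$ memory. Finally, for \emph{all} pairs $u,w$, put
$$F_{uw}(t)=\min\Bigl(T^0_{uw}(t),\ \min_{j<J}\ \min_{s\in H_j}T^j_{sw}\bigl(T^j_{us}(t)\bigr)\Bigr)\enspace.$$
This is a minimum of $\Ot(N/g)$ terms. We never list its pieces.

\begin{lemma}\label{Flemma}
$F_{uw}$ is valid for $(u,w)$, whatever the nested sets $H_j$. If each $H_j$ is a $g_j$-hub set, then $F_{uw}(t)\leq\gamma t+c$ for all $t$ and every rigid triple $(u,w,\gamma)$ of cost $c$.
\end{lemma}
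\begin{proof}
The profiles $T^0_{uw}$ are valid, and composition, $\otimes$ and $\min$ preserve validity.

We claim that $(T^j_{uw})_\gamma\leq c$ whenever this profile is defined and the rigid triple has length at most $h_j$. This is clear for $j=0$. At level $j+1$, a triple of length at most $h_j$ inherits its bound from level $j$. A longer one splits by Lemma~\ref{splitlemma} at some $s\in H_j$, and we apply the induction hypothesis to both parts and then (\ref{compose}).

Now consider any rigid triple. If its length is at most $h_0$, the term $T^0_{uw}$ gives the bound. Otherwise its length lies in $(h_j,h_{j+1}]$ for some $j<J$. By Lemma~\ref{splitlemma}, the claim and (\ref{compose}), one of the terms of level $j$ gives the bound.\qed
\end{proof}

\subsubsection{Threshold Search.}
Let $F=F_{uw}$ be finite, with right derivative $F'$. A \emph{test} is a constant-size Boolean combination of affine inequalities in $t$, $F(t)$ and $F'(t)$ which, once false, stays false as $t$ increases. Its \emph{threshold} on $[a,b]$ is the supremum of the points of $[a,b]$ where it holds, or $a$ if there are none. When $F=+\infty$, the three tests used below are constant and need no search.

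\begin{lemma}\label{searchlemma}
A threshold can be computed in $\Ot(N/g)$ operations.
\end{lemma}
\begin{proof}
Evaluating the test at one point takes $\Ot(N/g)$ operations, by binary search in each profile. We maintain an interval that contains the threshold. Given $\Ot(N/g)$ points, we can shrink the interval until none of them is in its interior, by sorting them and making $\Oh(\log N)$ evaluations.

In each round, every term of $F$ proposes the median of those breakpoints of its inner function that are still in the interior, and we shrink the interval. After $\Oh(\log N)$ rounds all inner functions are affine on it. We then treat the breakpoints of the outer functions in the same way, pulling each proposed point back through the affine inner function. Now $F$ is a minimum of $\Ot(N/g)$ lines on the interval. We compute their lower envelope and shrink once more, using its breakpoints. On the interior of the remaining interval $F$ is affine, and the threshold is found in constant time.\qed
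\end{proof}

\subsubsection{Reduction to a Bounded Lattice.}
Scale the constraints and the objectives so that their coefficients are integers of absolute value at most $A$. Let $C\geq1$ bound the absolute values of the finite scaled constants, and put
$$\Delta=(nA)^n,\qquad B=2A\Delta C,\qquad M=\Delta(B+1)\enspace.$$
By Cramer's rule, every non-empty face of $\D(\vec m)$ has a point with coordinates at most $\Delta C$ in absolute value. So a finite supremum is at most $B$ and is attained in $[-M,M]^n$. If an objective $\psi$ is unbounded, the same argument with the extra constraint $\psi\geq B+1$ shows that it exceeds $B$ within $[-M,M]^n$. It therefore suffices to work on
$$P=\D(\vec m)\cap[-M,M]^n$$
and to report $+\infty$ for any scaled objective whose value exceeds $B$.

Let $\beta_u$ be the minimum of $M$ and the bound of $\vec m$ on $x_u$. Let $Q\subseteq\mathbb{R}^N$ be defined by all the edges and by $-\beta_{\bar u}\leq x_u\leq\beta_u$, \emph{without} requiring $x_{\bar u}=-x_u$. The set $Q$ is compact and convex, and it is closed under coordinatewise $\min$ and $\max$. Because of the mirror edges, it is also closed under the map $\sigma$ given by $(\sigma x)_u=-x_{\bar u}$.

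We identify $P$ with the set of fixed points of $\sigma$ in $Q$. If $x\in Q$, then $(x+\sigma x)/2\in P$, so $P$ is empty exactly when $Q$ is. A non-empty $Q$ has a greatest element $U$, and its least element is $\sigma U$.

\subsubsection{From Walks to Exact Bounds.}
In the next three lemmas, $Q$ is non-empty and each $H_j$ is a $g_j$-hub set. An edge is \emph{tight} at $x\in Q$ if $x$ satisfies it with equality, and a walk is tight if all its edges are. A walk $\pi$ from $u$ to $w$ satisfies $x_w\leq\pi(x_u)$, with equality exactly when it is tight. So, if a triple has a tight walk, its walks of least cost are precisely its tight walks.

\begin{lemma}\label{rootlemma}
Every node $w$ is reached by a walk, tight at $U$, from a node $s$ such that either $U_s=\beta_s$, or some rigid triple $(s,s,\gamma)$ with $\gamma<1$ has cost $(1-\gamma)U_s$.
\end{lemma}
\begin{proof}
Let $S$ be the set of nodes that reach $w$ by a tight walk, and assume that $U_s<\beta_s$ throughout $S$.

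Suppose that every tight closed walk in $S$ has gain at least $1$. For $s\in S$, let $d_s>0$ be the least gain of a tight walk ending at $s$. It exists because removing a cycle does not increase the gain. Put $d_s=0$ outside $S$. Every tight edge of slope $\lambda$ from $u$ to $s$ satisfies $d_s\leq\lambda d_u$. Hence $U+\eta d\in Q$ for small $\eta>0$, which contradicts the maximality of $U$.

So there is a tight closed walk in $S$ with gain less than $1$. Take a shortest one, with triple $(s,s,\gamma)$. Its cost is $(1-\gamma)U_s$ and it is optimal. Any optimal walk of this triple is tight, lies in $S$ and has the same length. If it were not simple, it would split into two shorter tight closed walks, one of which has gain less than $1$. So the triple is rigid.\qed
\end{proof}

\begin{lemma}\label{slicelemma}
If $t\geq-U_{\bar u}$, the set $\{x\in Q\mid x_u\leq t\}$ has a greatest element $y$, and $y_w=\min(U_w,F_{uw}(t))$ for every $w$.
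\end{lemma}
\begin{proof}
The set contains $\sigma U$, and it is compact and closed under $\max$, so $y$ exists. Validity gives $y_w\leq\min(U_w,F_{uw}(t))$.

If $y_u=t$, let $R$ be the set of nodes reached from $u$ by walks tight at $y$. Otherwise let $R=\emptyset$. Replace $y_s$ by $y_s+\eta(U_s-y_s)$ for each $s\notin R$. Edges with both ends outside $R$ remain satisfied by convexity. Edges that end in $R$ remain satisfied because no coordinate decreases. Edges that leave $R$ were not tight, so they remain satisfied for small $\eta>0$. The unary bounds and $x_u\leq t$ are also preserved. By maximality of $y$, we get $y_s=U_s$ outside $R$.

For $w\in R$, take a shortest tight walk $\pi$ from $u$ to $w$. The optimal walks of its triple are shortest tight walks, hence simple, so the triple is rigid. Lemma~\ref{Flemma} gives $F_{uw}(t)\leq\pi(t)=y_w$.\qed
\end{proof}

The last lemma passes from $Q$ back to $P$. Write $\hat U_w=\max_Px_w$.

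\begin{lemma}\label{valuelemma}
For all nodes $u,w$ and every $\lambda>0$,
\begin{align}
\hat U_w&=\max\{z\leq U_w\mid z\leq F_{\bar ww}(-z)\}\enspace,\label{unary}\\
\max_P\,(x_w-\lambda x_u)&=\max_{-\hat U_{\bar u}\leq t\leq M}\bigl(\min(\hat U_w,F_{uw}(t))-\lambda t\bigr)\enspace.\label{binary}
\end{align}
\end{lemma}
\begin{proof}
In both cases $\leq$ follows from validity.

Let $z$ belong to the set in (\ref{unary}). Lemma~\ref{slicelemma} gives $y\in Q$ with $y_{\bar w}\leq-z$ and $y_w\geq z$. Then $(y+\sigma y)/2$ lies in $P$, and its coordinate $w$ is at least $z$.

For (\ref{binary}), fix $t\geq-\hat U_{\bar u}$ and put $z=\min(\hat U_w,F_{uw}(t))$. Lemma~\ref{slicelemma} gives $y\in Q$ with $y_u\leq t$ and $y_w\geq z$. There are also $a,b\in P$ with $a_u\leq t$ and $b_w\geq z$. Consider
$$x=\min\bigl(\max(y,a),\ \max(\sigma y,b)\bigr)\in Q\enspace.$$
It satisfies
\begin{align*}
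x_u&\leq\max(y_u,a_u)\leq t,&x_{\bar u}&\geq\min(-a_u,-y_u)\geq-t,\\
x_w&\geq\min(y_w,b_w)\geq z,&x_{\bar w}&\leq\max(-y_w,-b_w)\leq-z\enspace.
\end{align*}
So the objective is at least $z-\lambda t$ at the point $(x+\sigma x)/2$ of $P$.\qed
\end{proof}

\subsubsection{The Algorithm.}
We can now prove the main theorem.

\begin{proof}[of Theorem~\ref{mainthm}]
We compute $W^0$, the hubs and the profiles, and then proceed in four steps.

\emph{Step 1.} For each $s$, with $F=F_{ss}$, compute the threshold on $[-M,M]$ of
$$F(t)\geq t\quad\text{or}\quad F'(t)\geq1\enspace.$$
This is a test because $F$ is concave. Let $y_s$ be the minimum of the threshold and $\beta_s$.

If $Q\neq\emptyset$, validity gives $F(U_s)\geq U_s$, so $y\geq U$. Equality holds at the nodes $s$ of Lemma~\ref{rootlemma}. This is clear if $U_s=\beta_s$. Otherwise Lemma~\ref{Flemma} gives $F(t)\leq U_s+\gamma(t-U_s)$, with $\gamma<1$ and with equality at $U_s$. Then $F(t)<t$ and $F'(t)\leq\gamma$ for every $t>U_s$, so the test fails there.

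\emph{Step 2.} Repeat $\lceil N/h_0\rceil$ times, for all $w$ simultaneously,
$$y_w\leftarrow\min\bigl(y_w,\ \min_uT^0_{uw}(y_u)\bigr)\enspace.$$
If $Q\neq\emptyset$, this preserves $y\geq U$, and each round propagates equality along $h_0$ further tight edges. The walks of Lemma~\ref{rootlemma} can be taken of length less than $N$, so we end with $y=U$. Thus $Q$ is non-empty if and only if the final $y$ belongs to $Q$. We check this in $\Oh(N^2)$ operations, and stop if it fails.

\emph{Step 3.} By (\ref{unary}), $-\hat U_w$ is the threshold of $F_{\bar ww}(t)+t<0$ on $[-U_w,M]$. This settles the objectives with one variable.

\emph{Step 4.} An objective with two variables is a positive multiple of some $x_w-\lambda x_u$ with $\lambda>0$. The function maximized in (\ref{binary}) is concave. Its right derivative is positive exactly when
$$F_{uw}(t)<\hat U_w\quad\text{and}\quad F'_{uw}(t)>\lambda\enspace,$$
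so it attains its maximum at the threshold of this test on $[-\hat U_{\bar u},M]$.

\emph{Cost.} Step 2 and the $\Oh(N^2)$ threshold searches take $\Ot(N^3/g)$ operations. If $r\leq1$, so do the profiles of positive level, by (\ref{levelcost}). With Lemmas \ref{baselemma} and \ref{hublemma}.2, the choice $g=1$ proves the first item, including the memory bound. The choice $g=\lceil N^{\varepsilon/6}\rceil$ proves the second.

If $r=2$, we take $g=1$ and sample the hubs. Each of the $\Oh(\log N)$ levels costs $\Ot(N^3)$ by (\ref{levelcost}). To make the emptiness test independent of the sample, we replace the check in Step 2 by the algorithm of Cohen and Megiddo \cite{CM}. It decides the feasibility of $e$ two-variable inequalities in $\Ot(n^3+en)$ expected operations. On a non-empty domain, validity alone ensures that Steps 1 and 2 return some $y\geq U$. The right-hand sides of (\ref{unary}) and (\ref{binary}) can only grow when $U$ and $\hat U$ are overestimated, so Steps 3 and 4 always return upper bounds. These are exact when the sampled sets are hub sets, and Lemma~\ref{hublemma}.1 concludes.\qed
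\end{proof}

\section{Abstract Operators}

Given an exact closure, the operators of \cite{Mine} extend with little change. Each one below takes $\Oh(n^2)$ operations and at most two calls to Theorem~\ref{mainthm}. We assume that the arguments have non-empty domains, since emptiness can be tested first. An SBM is a \emph{best} approximation of a set $X$ if its domain is the least SBM domain containing $X$. By (\ref{galois}), $\alpha(X)$ is one. In rank $2$, soundness and termination always hold, while the statements on precision hold when the closures are exact.

\subsubsection{Intersection and Union.}
The entrywise minimum of $\vec m$ and $\vec n$ represents $\D(\vec m)\cap\D(\vec n)$ exactly. The entrywise maximum of $\vec m^*$ and $\vec n^*$ equals $\alpha(\D(\vec m)\cup\D(\vec n))$, so it is a best approximation of the union.

\subsubsection{Widening and Narrowing.}
As in \cite{Mine}, the widening $\vec m\widen\vec n$ keeps $\vec m_\varphi$ if $\vec n_\varphi\leq\vec m_\varphi$, and sets it to $+\infty$ otherwise. Its domain contains both domains. The narrowing replaces each infinite $\vec m_\varphi$ by $\vec n_\varphi$. If $\D(\vec n)\subseteq\D(\vec m)$, its domain lies between the two. When either operator is iterated on its left argument, without closing that argument, each entry changes at most once. So there are $\Oh(n^2)$ strict steps.

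Theorem 8 of \cite{Mine} compares the DBM widening with that of intervals. We obtain the same comparison with DBMs and octagons as well.

\begin{theorem}
Let $\vec x_0=\vec m^*$ and $\vec x_{k+1}=\vec x_k\widen\vec n_k^*$. Let $(\vec y_k)$ be the corresponding widening sequence in the interval, DBM or octagon domain, computed from the best closed approximations of $\D(\vec m)$ and of the $\D(\vec n_k)$ in that domain. Then $\D(\vec x_k)\subseteq\D(\vec y_k)$ for every $k$.
\end{theorem}
\begin{proof}
The smaller domain is given by a set of forms $\Psi\subseteq\Phi$. Its best closed approximations are the restrictions of $\vec m^*$ and $\vec n_k^*$ to $\Psi$. Widening commutes with restriction, so $\vec y_k$ is the restriction of $\vec x_k$.\qed
\end{proof}

This compares sequences with the same inputs. Since widening is not monotone, it does not compare the final results of two separate analyses.

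\subsubsection{Forget.}
To forget $v_k$, we take $\vec m^*$ and set to $+\infty$ every bound that involves $v_k$. Those forms become unbounded and the other suprema do not change, so this is a best approximation. Unlike for DBMs, it need not be exact, because a projection can have slopes outside $\Lambda$.

\subsubsection{Guard.}
A guard $\varphi\leq c$ with $\varphi\in\Phi$ is handled exactly by lowering one entry, and an equality by applying two such guards. Other guards can soundly be ignored.

\subsubsection{Assignment.}
Consider $v_k\leftarrow av_l+c$, where $a$ is \emph{any} rational and $l$ may equal $k$. Substituting the right-hand side into a form gives an affine function of at most two variables. Theorem~\ref{mainthm} computes all these suprema, and hence a best approximation of the image. For other expressions we forget $v_k$ and bound it by interval arithmetic on $\vec m^*$, as in \cite{Mine}.

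\section{Lattice Structures}

SBMs, ordered by $\ord$ and extended by a least element $\bot$, form a lattice in which the widening sequences are computed. The closed SBMs describe the same sets without redundancy. We put $\D(\bot)=\emptyset$ and $\alpha(\emptyset)=\bot$.

\begin{theorem}
The closed SBMs together with $\bot$ form a lattice on which $\D$ is injective. If $\I=\mathbb{R}$, this lattice is complete, and $(\alpha,\D)$ is a Galois insertion between the subsets of $\mathbb{R}^n$ and this lattice.
\end{theorem}
\begin{proof}
Injectivity is Theorem~\ref{normalthm}.2. For $X\neq\emptyset$, the supremum of $\varphi$ on $\D(\alpha(X))$ is at most $\alpha(X)_\varphi$ by definition, and at least $\alpha(X)_\varphi$ because this domain contains $X$. So $\alpha(X)$ is closed. By (\ref{galois}), the join and the meet of a family are obtained by applying $\alpha$ to the union and the intersection of its domains. The required suprema exist in $\I\cup\{+\infty\}$ for finite families, and for all families if $\I=\mathbb{R}$. Finally, (\ref{galois}) and the identity $\alpha(\D(\vec m))=\vec m$ for closed $\vec m$ define a Galois insertion.\qed
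\end{proof}

\section{Expressiveness Results}

\subsubsection{An Example.}
Take $\Lambda=\{1/2,1,2\}$, and consider a loop that reads one character and writes either one or two:
$$i\leftarrow0;\ \ j\leftarrow0;\ \ \textbf{while}\ ?\ \textbf{do}\ \ i\leftarrow i+1;\ \ (j\leftarrow j+1\ \textbf{or}\ j\leftarrow j+2)\ \ \textbf{done}$$
All the initial bounds are $0$. The first widening keeps the forms that are non-positive at both $(1,1)$ and $(1,2)$. They define the cone $i\leq j\leq2i$, which is stable under the loop body. No DBM or octagon that contains the reachable states implies $j\leq2i$.

\subsubsection{Approximating All Slopes.}
Rank one is already enough to approach arbitrary convex two-variable invariants, with a set of slopes that does not depend on $n$.

\begin{theorem}
For every $\theta\in(0,1]$ there is a set $\Lambda$ of rank $1$ with the following property. Let $X\subseteq\mathbb{R}^n$ be non-empty and bounded, and let $Y$ be the closed convex hull of its projection on two variables. Then the projection of $\D(\alpha(X))$ on these variables lies within distance $\theta\operatorname{diam}Y$ of $Y$.
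\end{theorem}
\begin{proof}
Take $\Lambda=\{q^k\mid|k|\leq K\}$, with $q$ close to $1$ and $K$ large, so that consecutive normals of the forms in a coordinate plane make an angle of at most $\theta$. Any unit vector is then $d=a_1\nu_1+a_2\nu_2$, with consecutive unit normals $\nu_1,\nu_2$ and $a_1,a_2\in[0,1]$. Let $p_i\in Y$ maximize the scalar product with $\nu_i$. A point $p$ of the projection satisfies $\nu_i\cdot p\leq\nu_i\cdot p_i$, and we also have $\nu_1\cdot(p_2-p_1)\leq0$. Therefore
$$d\cdot(p-p_1)\leq a_2\,\nu_2\cdot(p_2-p_1)\leq(\nu_2-\nu_1)\cdot(p_2-p_1)\leq\theta\operatorname{diam}Y\enspace.$$
This holds for every unit vector $d$, and $Y$ is convex, so the bound on the distance follows.\qed
\end{proof}

\section{Extensions and Future Work}

\subsubsection{Higher Rank.}
The cost (\ref{levelcost}) exceeds $n^3$ when $r\geq3$. We do not know whether every fixed set of slopes admits a nearly cubic closure.

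\subsubsection{Integer Variables.}
All our operators are sound for integer variables. On a DBM with integer entries, our closure returns the same difference bounds as that of \cite{Mine}. For other slopes, the bounds need not be attained at integer points, and we make no claim of exactness over $\mathbb{Z}$.

\subsubsection{Practical Cost.}
We have not implemented these algorithms. Our bounds count arithmetic operations, and exact results can be $\Omega(n)$ bits longer than the input. The subcubic variant also needs more working memory than the elementary one. Finally, DBMs and octagons can be closed again in quadratic time after a single guard \cite{Oct}, whereas we recompute the closure from scratch.

\section{Conclusion}

Over the reals and the rationals, an exact normal form at quadratic size and cubic cost is not specific to differences or to octagons. It extends to $(\pm x\pm\lambda y\leq c)$ for any fixed geometric set of rational slopes, where it can even be computed deterministically in a subcubic number of arithmetic operations. With randomization and logarithmic overhead, the cubic bound extends to slopes with two generators. The inclusion test, the best union, the widening and the Galois insertion of the DBM domain all carry over to these larger domains.

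\end{document}
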